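\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tO}{\widetilde O}
\newcommand{\tx}{\widetilde x}
\newcommand{\hT}{\widehat T}
\newcommand{\diag}{\operatorname{diag}}

\title{Universality of Upper $L$-Statistic Change-Point Scans\\ for Orders up to the Squared Sample Size}
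\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper $L$-statistic scan tests for a high-dimensional mean change by summing the $k$ largest squared studentized CUSUMs at each split. Gaussian approximation of such sums can fail once $k$ is of the order of the sample size. We prove that, in the independent-component model, it remains valid up to the \emph{square} of the sample size, with no condition on the loading matrix. Precisely, let $\lambda$ be the shortest segment length in the scan. The joint null distribution function over all splits and all orders $k\le K$ is asymptotically that of the Gaussian model whenever $K$ is smaller than $\lambda^2$ by a polylogarithmic factor. This range is sharp up to logarithms. The correlation matrix may be singular or have factors of any strength, and the innovations may be skewed, lattice-valued and non-identically distributed. The proof has two parts. The first is a strong approximation in which the first-order coupling error cancels and the skewness term is controlled by symmetry on convex sets. The second is an anti-concentration inequality for the entire Gaussian scan, at a random scale that adapts to the dependence among the leading coordinates.
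\end{abstract}

\noindent\textbf{Keywords:} anti-concentration; change point; independent-component model; $L$-statistic; strong approximation; strong cross-sectional dependence.

\section{Introduction}\label{sec:intro}

When many series are recorded in parallel, a structural break may move a handful of them or a large share. The series are often driven by common factors, and their number $p$ may far exceed the sample size $n$. A test for a mean change must therefore pool evidence from an unknown number of dependent coordinates, at an unknown time.

Maxima of coordinatewise CUSUMs are suited to sparse changes \citep{jirak,yuchen}, and sums of squares to dense ones \citep{hh}. Ranking the coordinates gives a family in between \citep{cho,liu}. We study the sum of the $k$ largest squared statistics. For a single mean, \citet{ma} found its limit laws for fixed and proportional $k$. \citet{yan} developed the change-point theory in the independent-component model. Both papers assume that the coordinates are exponentially mixing and that the spectrum of the correlation matrix is bounded above and below. Both reach proportional orders with $p$ almost as large as $n^2$.

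Without dependence conditions, the usual tool is Gaussian approximation. For $k=1$ it holds under arbitrary correlation \citep{cck13,cck17}, now at nearly parametric rates \citep{cckk,lopes}. For norms of the $k$ largest coordinates, \citet{zhou} require $k^2\log(pn)=O(n^\delta)$ with $\delta<1/7$. Related results for upper order statistics are given by \citet{ding} and \citet{song}. The case $k=p$ with known scales is a quadratic form and has its own theory; see \citet{fk} and \citet{zhilovab}.

Three facts suggest that a general theory should stop at $k\asymp n$. For arbitrary random vectors, $p=o(n)$ is necessary even for centered balls \citep[Proposition~3.1]{fk}. For vectors with independent coordinates, the worst-case error over convex sets is of order $\min\{1,\sqrt{p/n}\}$ \citep[Theorem~1.5]{zhilovaa}. Finally, a coupling that moves each coordinate by $n^{-1/2}$ may move the statistic by $k/\sqrt n$, whereas its fluctuations can be as small as $\sqrt k$. Thus the quadratic range of \citet{yan} lies beyond these general tools. We ask whether it is a consequence of weak dependence, and show that it is not.

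The paper makes three contributions. First, we prove Gaussian universality of the studentized scan for every loading matrix, jointly over all trimmed splits and all orders up to the squared segment length, apart from logarithms. We also show that this range is sharp. Secondly, we prove a second-order strong approximation. It starts from the componentwise coupling of \citet{sakh}, which \citet{yan} use for fixed orders, and shows that the leading error $k/\sqrt n$ cancels. Thirdly, we prove an anti-concentration inequality for the Gaussian scan at the random scale that this approximation requires.

Section~\ref{sec:main} states the universality theorem and its sharpness. Sections~\ref{sec:coupling} and~\ref{sec:anti} present the two ingredients, and Section~\ref{sec:conclusion} discusses what remains open. The appendix contains the proofs.

\section{Universality of the null distribution}\label{sec:main}

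\subsection{Problem formulation and statistics}

The observations are
\[
 X_i=\mu+\bm\delta\,\ind(i>\tau)+\diag(\sigma_1,\ldots,\sigma_p)\,A\xi_i,\qquad i=1,\ldots,n,
\]
where $\sigma_j>0$, $\xi_i\in\R^m$, and $A=(a_{j\alpha})$ is a $p\times m$ matrix whose rows $a_j$ have unit length. The null hypothesis is $H_0:\bm\delta=0$. The correlation matrix is $R=AA^\top$, and $R_J$ denotes its principal submatrix on $J$. Fix an integer $1\le\lambda\le n/2$ and put $\cI=\{\lambda,\ldots,n-\lambda\}$. For $r\in\cI$, the standardized CUSUM weights are
\[
 c_i(r)=\sqrt{\frac{n-r}{nr}}\,\ind(i\le r)-\sqrt{\frac r{n(n-r)}}\,\ind(i>r).
\]
They satisfy $\sum_ic_i(r)=0$, $\sum_ic_i^2(r)=1$ and $|c_i(r)|\le\lambda^{-1/2}$. Define
\[
 \hT_j(r)=\frac1{\widehat\sigma_j}\sum_{i=1}^nc_i(r)X_{ij},\qquad
 \widehat\sigma_j^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}(X_{i+1,j}-X_{ij})^2,
\]
with $\hT_j(r)=0$ if $\widehat\sigma_j=0$. For $z\in\R^p$, let $|z|_{[1]}\ge\cdots\ge|z|_{[p]}$ be the ordered absolute values and put
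\[
 Q_k(z)=\sum_{j=1}^k|z|_{[j]}^2 .
\]
The standardized scan of \citet{yan} is $\max_{r\in\cI}Q_k\{\hT(r)\}$. We compare $\hT(r)$ with
\[
 Z(r)=\sum_{i=1}^nc_i(r)A\zeta_i,
\]
where the $\zeta_i$ are independent $N(0,I_m)$ vectors. The law of the process $Z$ depends only on $n$ and $R$.

\subsection{Assumption and main result}

\begin{assumption}[Independent components]\label{ass}
The variables $\xi_{i\alpha}$, $i\le n$, $\alpha\le m$, are independent, with mean zero, variance one and $\E\exp(|\xi_{i\alpha}|/B)\le2$.
\end{assumption}

Put $\ell=\log(3npm)$. The letters $c$ and $C$ denote positive absolute constants, and $C_B$ depends only on $B$. For $1\le K\le p$, define
\begin{align*}
 \rho_K=\sup_t\Big|&\Pp\big[Q_k\{\hT(r)\}\le t_{r,k}\text{ for all }r\in\cI,\ k\le K\big]\\
 &-\Pp\big[Q_k\{Z(r)\}\le t_{r,k}\text{ for all }r\in\cI,\ k\le K\big]\Big|,
\end{align*}
where the supremum is over all arrays with entries $t_{r,k}\in\R\cup\{\infty\}$.

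\begin{theorem}[Universality]\label{thm:main}
Under $H_0$ and Assumption~\ref{ass}, for every loading matrix $A$,
\[
 \rho_K\le C_B\,\ell^C\left(\frac K{\lambda^2}\right)^c .
\]
The same bound holds if $\widehat\sigma_j$ is replaced by $\sigma_j$.
\end{theorem}

Thus $\rho_K\to0$ when $K\ell^{C/c}=o(\lambda^2)$. If $K\le\lambda^{2-\epsilon}$, the dimension may grow exponentially in a small power of $\lambda$. If $p\ell^{C/c}=o(\lambda^2)$, all $p$ orders are covered at once. The latter condition matches the requirement $\sqrt p/\lambda\to0$ of \citet{yan} up to logarithms, but their mixing, spectral and nonlattice conditions are not needed.

\subsection{Sharpness and combination of orders}

The exponent of $\lambda$ cannot be increased, even for independent coordinates with a smooth symmetric law.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $A=I_p$ and $p=2K$, and let the innovations have law $\frac12N(0,\frac12)+\frac12N(0,\frac32)$. If $\lambda\to\infty$, $\lambda/n\to0$ and $K/\lambda^2\to\infty$, then $\rho_K\to1$ under $H_0$, with either estimated or known scales.
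\end{proposition}

Since the array $t$ is arbitrary, Theorem~\ref{thm:main} covers every deterministic centering and weighting of the splits. Given numbers $b_{r,k}$ and $w_{r,k}>0$, let $F_k$ be the distribution function of $\max_{r\in\cI}w_{r,k}[Q_k\{Z(r)\}-b_{r,k}]$, and put
\[
 P_k=1-F_k\Big(\max_{r\in\cI}w_{r,k}[Q_k\{\hT(r)\}-b_{r,k}]\Big).
\]
Under strong dependence these $p$-values need not be asymptotically independent. One half of the independence relation always survives.

\begin{corollary}[Combination over orders]\label{cor}
Under $H_0$ and Assumption~\ref{ass}, each $P_k$ with $k\le K$ is within Kolmogorov distance $\rho_K$ of the uniform law. For every $\mathbb K\subseteq\{1,\ldots,K\}$ and all $\alpha_k\in(0,1)$,
\[
 \Pp(P_k\ge\alpha_k\text{ for all }k\in\mathbb K)\ge\prod_{k\in\mathbb K}(1-\alpha_k)-\rho_K .
\]
\end{corollary}

The error term does not grow with the number of orders combined.

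\section{Second-order strong approximation}\label{sec:coupling}

For $h>0$, the coordinates that compete for the first $k$ ranks at split $r$ are
\[
 J_{r,k}(h)=\{j:|Z_j(r)|>|Z(r)|_{[k]}-h\}.
\]
For a set $J$ of coordinates, put
\[
 \cE(J)=\left(\frac{|J|\,\|R_J\|_\op}\lambda\right)^{1/2}+\frac{|J|}\lambda .
\]

\begin{theorem}[Second-order coupling]\label{thm:coupling}
Suppose that $H_0$ and Assumption~\ref{ass} hold and that $\lambda\ge C_B\ell^C$. The arrays $\xi$ and $\zeta$ can be coupled so that, for each $h\in(0,1]$, with probability at least $1-C_B/n$,
\[
 \big|Q_k\{\hT(r)\}-Q_k\{Z(r)\}\big|
 \le C_B\ell^C\min\left[\frac k{\sqrt\lambda},\ \frac{\cE\{J_{r,k}(h)\}}{h^2}\right]
\]
for all $r\in\cI$ and $k\le p$. The same holds with known scales.
\end{theorem}

For example, if $\|R\|_\op$ is bounded, the choice $h=1$ gives an error of order $\sqrt{p/\lambda}+p/\lambda$, up to logarithms. The first-order bound for a proportional order is $p/\sqrt\lambda$.

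The proof couples three interlaced subsamples separately. Each part of the coupling error is then independent of a third of the Gaussian noise, and this noise smooths the cutoff at rank $k$. After smoothing, the conditional mean of the error is an odd function of the Gaussian vector, up to terms of order $1/\lambda$ per coordinate. An odd function has mean zero on every symmetric set. We choose a symmetric \emph{convex} set on which the leading coordinates have controlled number and correlation, and use concentration on that set.

\section{Anti-concentration of the Gaussian scan}\label{sec:anti}

The error in Theorem~\ref{thm:coupling} may be much larger than $\sqrt k$ when the leading coordinates are correlated. The next result shows that the scan is then correspondingly unlikely to lie close to its critical value. Define the random scale
\[
 \Lambda_{r,k}(h)=\min\left\{k,\ \|R_J\|_\Fr+\frac{|J|}{\sqrt k}\right\},\qquad J=J_{r,k}(h),
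\]
where $\|\cdot\|_\Fr$ is the Frobenius norm. It always lies between $\sqrt k$ and $k$.

\begin{theorem}[Anti-concentration at the local scale]\label{thm:anti}
For every $A$, every $K\le p$, every array $t$ and every $h\in[1/n,1]$,
\[
 \Pp\left(\left|\max_{r\in\cI,\,k\le K}\frac{Q_k\{Z(r)\}-t_{r,k}}{\Lambda_{r,k}(h)}\right|\le h\right)\le C\ell^Ch^{1/448}.
\]
\end{theorem}

For $K=1$ this is a weak form of the inequality of \citet{nazarov}. \citet{kozbur} and \citet{giessing} treat Gaussian order statistics at deterministic scales. Measuring the distance to a threshold in a random local unit is an idea of \citet{kane}, who used it for polynomials of Gaussian variables.

The main obstacle is a large group of correlated coordinates lying just below rank $k$. Such a group inflates $\Lambda_{r,k}$ without contributing to $Q_k$. We exclude this configuration by studying two-dimensional marginals of the Gaussian measure restricted to a convex set.

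\section{Conclusion}\label{sec:conclusion}

In the independent-component model, the null law of upper $L$-statistic scans depends asymptotically only on the correlation matrix, for orders up to the squared segment length. Within this range, calibration reduces to a Gaussian problem, whatever the cross-sectional dependence.

Some questions remain. Our proof gives $c=1/7168$ and an unoptimized power of $\ell$, so it identifies the range of validity but not the rate. The scan is trimmed, and we do not treat the splits within $\lambda$ of the endpoints. Finally, the Gaussian reference involves $R$. We have not studied how accurately $R$ must be estimated when $k$ exceeds $n$.

\appendix
\section*{Appendix}
Section~\ref{app:tools} fixes notation and states the results that we cite. Section~\ref{app:means} constructs the coupling and computes conditional means. Section~\ref{app:sums} compares thresholded sums. Section~\ref{app:gauss} proves three Gaussian lemmas, and Section~\ref{app:main} proves the main results.

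\section{Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Notation and cited inequalities}\label{app:tools}

Put $L=\ell^2$ and $\kappa=\lambda^{-1/2}$. We write $x\lesssim y$ or $x=\tO(y)$ if $|x|\le C_B\ell^Cy$. A quantity is \emph{negligible} if it is at most $C_{B,D}(npm)^{-D}$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously. By Markov's inequality, $\|V\|_q\lesssim y$ with $q\in\{L,L^2\}$ implies $V\lesssim y$ w.o.p. A parameter is \emph{small} if it is at most $(C_B\ell^C)^{-1}$ for sufficiently large constants.

We use the following results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \citep{sakh} Let $\xi_1,\ldots,\xi_n$ be independent and satisfy the moment conditions of Assumption~\ref{ass}. They can be coupled with independent standard normals $\zeta_i$ so that $\E\exp\{C_B^{-1}\max_r|\sum_{i\le r}(\xi_i-\zeta_i)|\}\le C_Bn$.

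\item \citep{burk} For martingale differences in a Hilbert space and $q\ge2$, $\|\sum_id_i\|_q\le Cq(\sum_i\|d_i\|_q^2)^{1/2}$.

\item \citep[Theorem~1]{cdp} If $W\sim N(0,R_J)$, $\varrho=\|R_J\|_\op$ and $g_j\ge0$, then $\E\prod_jg_j(W_j)\le\prod_j\{\E g_j(W_j)^\varrho\}^{1/\varrho}$. Take $g_j=e^{tf_j}$. If $|f_j|\le1$, Hoeffding's lemma gives $\sum_j\{f_j(W_j)-\E f_j(W_j)\}\lesssim(\varrho|J|)^{1/2}$ w.o.p. If the $f_j$ are indicators, $t=1/\varrho$ gives $\sum_jf_j(W_j)\lesssim\sum_j\E f_j(W_j)+\varrho$ w.o.p.

\item The standard Gaussian measure conditioned on a convex set $\cK$ satisfies the Gaussian logarithmic Sobolev inequality \citep{bgl}. Hence, by \citet{as}, for locally Lipschitz $f$ and $q\ge2$,
\[
 \big\|\{f-\E(f\mid\cK)\}\ind_\cK\big\|_q\le C\sqrt q\,\big\||\nabla f|\ind_\cK\big\|_q .
\]

\item \citep{prekopa} Marginals of log-concave functions are log-concave. In particular, a convex function of a Gaussian vector has a log-concave distribution function. Also, the conditional probability of a symmetric convex set, given an orthogonal projection of a standard Gaussian vector, is an even log-concave function of that projection.

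\item \citep{nazarov,cck17} If $W_1,\ldots,W_d$ are jointly Gaussian with unit variances, then $\Pp\{-\epsilon\le\max_j(W_j-y_j)\le0\}\le C\epsilon\sqrt{\log(2d)}$ for all $y\in\R^d$ and $\epsilon>0$.
\end{enumerate}

For $z\in\R^p$, put
\[
 J_z(b)=\{j:|z_j|>b\},\qquad N_z(b)=|J_z(b)|,\qquad H_b(z)=\sum_j(z_j^2-b^2)_+ .
\]
Differentiation in $b$ shows that, for $b\ge0$,
\begin{equation}\label{eq:var}
 kb^2+H_b(z)-Q_k(z)=\int_{|z|_{[k]}}^b2s\{k-N_z(s)\}\,ds\ \ge0 .
\end{equation}
For $*\in\{\op,\Fr\}$, define
\[
 \cK_*(b,N_1,N_2)=\Big\{z:\sum_j(|z_j|-b)_+\le N_1,\ \Big\|\sum_j(|z_j|-b)_+a_ja_j^\top\Big\|_*\le N_2\Big\}.
\]
Both norms are monotone on positive semidefinite matrices, so this set is symmetric and convex. Since $\|\sum_{j\in J}a_ja_j^\top\|_*=\|R_J\|_*$, we have for $v>0$
\begin{align}
 z\in\cK_*(b,N_1,N_2)&\ \Longrightarrow\ N_z(b+v)\le N_1/v,\quad\|R_{J_z(b+v)}\|_*\le N_2/v,\label{eq:loc1}\\
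 \|z\|_\infty\le L,\ b\ge-1&\ \Longrightarrow\ z\in\cK_*\big(b,\ 2LN_z(b),\ 2L\|R_{J_z(b)}\|_*\big).\label{eq:loc2}
\end{align}

\subsection{The coupling and its conditional means}\label{app:means}

In this subsection and the next, $\kappa$ is small. Let $I_g=\{i\le n:i\equiv g \bmod 3\}$. For each component $\alpha$ and each class $g$, couple $(\xi_{i\alpha})_{i\in I_g}$ with $(\zeta_{i\alpha})_{i\in I_g}$ by (F1), independently over $(\alpha,g)$. This coupling is used for all splits.

Fix $r\in\cI$ and write $c_i=c_i(r)$ and $x=\sum_ic_i\zeta_i$, so that $Z=Z(r)=Ax$. Define
\[
 E_\alpha^g=\sum_{i\in I_g}c_i(\xi_{i\alpha}-\zeta_{i\alpha}),\qquad e^g=AE^g,\qquad
 \varepsilon_j^g=\frac1{n-1}\sum_{i\in I_g,\,i<n}\left\{\frac{\langle a_j,\xi_{i+1}-\xi_i\rangle^2}2-1\right\}.
\]
With $e=\sum_ge^g$ and $\varepsilon=\sum_g\varepsilon^g$, we have $\hT_j=(Z_j+e_j)(1+\varepsilon_j)^{-1/2}$. The weights take two values, both bounded by $\kappa$. Hence (F1) gives
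\begin{equation}\label{eq:E}
 \|E^g_\alpha\|_{4L^2}\lesssim\kappa,\qquad\|\exp(6L|E_\alpha^g|)\|_{4L^2}\le C_B .
\end{equation}
By (F2), w.o.p.\ $\|e^g\|_\infty+\|\varepsilon^g\|_\infty\lesssim\kappa$ and $\|Z\|_\infty\le L$. Therefore
\begin{equation}\label{eq:lin}
 \hT_j=Z_j+e_j-\tfrac12Z_j\varepsilon_j+\tO(\kappa^2),\qquad\|\hT-Z\|_\infty\le\kappa':=C_B\ell^C\kappa\quad\text{w.o.p.}
\end{equation}
For known scales, omit all terms involving $\varepsilon$ here and below.

Fix $g$ and $0<s\le1/10$. The vectors $e^g$ and $\varepsilon^g$ depend only on the classes $g$ and $g+1$. Since $\sum_{i\in I_{g+2}}c_i^2\ge1/4$, on an extension of the probability space we can write
\[
 \sum_{i\in I_{g+2}}c_i\zeta_i=x'+sG,\qquad x'\sim N(0,v'I_m),\quad v'\ge1/5,\quad G\sim N(0,I_m).
\]
Here $x'$, $G$ and the variables of the classes $g,g+1$ are independent. Put $\tx=x-sG$ and $\sigma^2=1-s^2$.

Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the differences of the $(i+1)$th and $i$th unit vectors, $i\in I_g$, $i<n$. Put $u_\alpha=\Pi(\xi_{1\alpha},\ldots,\xi_{n\alpha})^\top$ and $W_\alpha=(|u_\alpha|^2-\operatorname{tr}\Pi)/(n-1)$. Then
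\begin{equation}\label{eq:eps}
 \varepsilon_j^g=\sum_\alpha a_{j\alpha}^2W_\alpha+\frac1{n-1}\sum_{\alpha\ne\beta}a_{j\alpha}a_{j\beta}\langle u_\alpha,u_\beta\rangle .
\end{equation}
The triples $(\tx_\alpha,E_\alpha^g,u_\alpha)$ are independent over $\alpha$, and $\|W_\alpha\|_{4L^2}\lesssim n^{-1/2}\le\kappa$.

\begin{lemma}\label{lem:means}
Let $|z|\le L$ and $q=L^2$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is a function of the variables of component $\alpha$ in the classes $g,g+1$, then $\{\E(|f|^q\mid\tx_\alpha=z)\}^{1/q}\le C\|f\|_q$.
\item There are numbers $\gamma_\alpha,\gamma_\alpha'$, bounded by $C_B\kappa$ and not depending on $z$, such that
\[
 \E(E^g_\alpha\mid\tx_\alpha=z)=\gamma_\alpha(z^2-\sigma^2)+\tO(\kappa^2),\qquad
 \E(W_\alpha\mid\tx_\alpha=z)=\gamma'_\alpha z+\tO(\kappa^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $\alpha$ and write $\tx=U+x'$, where $U=\sum_{i\in I_g\cup I_{g+1}}c_i\zeta_i$. Let $\phi_v$ be the $N(0,v)$ density. Conditioning on $\tx=z$ multiplies the law of these two classes by $\phi_{v'}(z-U)/\phi_{\sigma^2}(z)\le Ce^{L^2}$. This proves (i).

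For (ii), put $\theta_0=z/\sigma^2$ and $\theta=\theta_0+\mathrm i\omega$. Fourier inversion of $\phi_{v'}$ gives
\begin{equation}\label{eq:inv}
 \phi_{\sigma^2}(z)\,\E(f\mid\tx=z)=\frac1{2\pi}\int\E(fe^{\theta U})\,e^{v'\theta^2/2-\theta z}\,d\omega .
\end{equation}
Let $m_0=\E e^{\theta_0U}$. H\"older's inequality and a direct calculation give
\[
 \E(|f|e^{\theta_0U})\le C\|f\|_q\,m_0,\qquad
 m_0|e^{v'\theta^2/2-\theta z}|\le C\phi_{\sigma^2}(z)e^{-\omega^2/10}.
\]
Thus the range $|\omega|>L$ contributes negligibly to the conditional mean. On $|\omega|\le L$, an error $\tO(\kappa^2)m_0$ in $\E(fe^{\theta U})$ contributes $\tO(\kappa^2)$. In this range $|\theta|\le3L$.

By \eqref{eq:E} and Taylor's formula,
\[
 \theta\,\E(E^ge^{\theta U})=\E e^{\theta(U+E^g)}-\E e^{\theta U}+\tO(|\theta|^2\kappa^2)m_0 .
\]
The variable $U+E^g$ is $U$ with $\zeta_i$ replaced by $\xi_i$ for $i\in I_g$. Expanding its cumulant generating function gives
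\[
 \E e^{\theta(U+E^g)}=\E e^{\theta U}\exp\{\gamma\theta^3+\tO(|\theta|^4\kappa^2)\},\qquad\gamma=\tfrac16\sum_{i\in I_g}c_i^3\E\xi_i^3 .
\]
Since $|\gamma|\le C_B\kappa$, we obtain $\E(E^ge^{\theta U})=\gamma\theta^2\E e^{\theta U}+\tO(\kappa^2)m_0$. In \eqref{eq:inv} the main term yields $\gamma\phi_{\sigma^2}''(z)$. This proves the first expansion, with $\gamma_\alpha=\gamma/\sigma^4$.

For $f=W$, replace $U$ by $U^\xi=U+E^g+E^{g+1}$. By \eqref{eq:E}, the cost is $\tO(\kappa^2)m_0$. The pairs $(\xi_i,\xi_{i+1})$, $i\in I_g$, are independent, so
\[
 \frac{\E(We^{\theta U^\xi})}{\E e^{\theta U^\xi}}
 =\frac1{n-1}\sum_{i\in I_g,\,i<n}\Big\{\frac\theta2(c_i\E\xi_i^3+c_{i+1}\E\xi_{i+1}^3)+\tO(c_i^2+c_{i+1}^2)\Big\}
 =\gamma'\theta+\tO(1/n),
\]
where $|\gamma'|\le C_Bn^{-1/2}$. Also $\E e^{\theta U^\xi}=\{1+\tO(\kappa)\}\E e^{\theta U}$. Now \eqref{eq:inv} gives the second expansion, with $\gamma_\alpha'=\gamma'/\sigma^2$.
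\end{proof}

\subsection{Comparison of thresholded sums}\label{app:sums}

\begin{lemma}\label{lem:sums}
Fix $r\in\cI$, $b\in[0,2L]$ and $h\in[20\kappa',1]$. With $J=J_Z(b-h/2)$,
\[
 H_b(\hT)-H_b(Z)\lesssim h^{-2}\{\cE(J)+\kappa\}\quad\text{w.o.p.}
\]
\end{lemma}

\begin{proof}
All bounds below hold w.o.p., and negligible terms are absorbed in the summand $\kappa$.

\emph{Step 1: linearization.} The function $\psi(y)=(y^2-b^2)_+$ satisfies
\[
 0\le\psi(y+v)-\psi(y)-\psi'(y)v\le v^2\ind(|y|>b-|v|)+4b|v|\,\ind\big(\big||y|-b\big|\le|v|\big).
\]
Put $f_1(y)=2y\ind(b<|y|\le L)$, $f_2(y)=-y^2\ind(b<|y|\le L)$ and $N_0=\#\{j:||Z_j|-b|\le\kappa'\}$. By \eqref{eq:lin},
\begin{equation}\label{eq:taylor}
 H_b(\hT)-H_b(Z)=\sum_g\sum_j\{f_1(Z_j)e_j^g+f_2(Z_j)\varepsilon_j^g\}+\tO(\kappa^2|J|+\kappa N_0).
\end{equation}

\emph{Step 2: smoothing.} Fix $g$, take $s=h/(10L)$ and put $Y=A\tx$, so that $Z=Y+sAG$. Let $J_0=J_Y(b-2sL)$ and $\varrho=\|R_{J_0}\|_\op$. Since $\|Z-Y\|_\infty\le sL$,
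\begin{equation}\label{eq:nest}
 J_Z(b-sL)\subseteq J_0\subseteq J_Y(b-3sL)\subseteq J .
\end{equation}
Condition on $x'$ and the classes $g,g+1$. This fixes $Y$, $J_0$, $e^g$ and $\varepsilon^g$, while $AG\sim N(0,R)$. By (F3), $N_0\lesssim\kappa|J_0|/s+\varrho$. As $\varrho\le|J_0|$, it follows that $\kappa N_0\lesssim\cE(J)/h$.

Let $\bar f_i$ be the convolution of $f_i$ with $N(0,s^2)$. Then $\bar f_1$ is odd and $\bar f_2$ is even. Moreover, $|\bar f_i|+s|\bar f_i'|\lesssim1$, and both $\bar f_i$ and $\bar f_i'$ are negligible on $\{|y|\le b-2sL\}$. By (F3) again, the inner sum in \eqref{eq:taylor} equals
\[
 S_1+S_2+\tO\{\kappa(\varrho|J_0|)^{1/2}\},\qquad S_1=\sum_j\bar f_1(Y_j)e_j^g,\quad S_2=\sum_j\bar f_2(Y_j)\varepsilon_j^g .
\]

\emph{Step 3: conditional expectations.} Put $V=\sum_j\bar f_1(Y_j)a_j$ and $\Gamma=\sum_j\bar f_2(Y_j)a_ja_j^\top$. Since $\|R_{J_0}\|_\Fr^2\le\varrho|J_0|$,
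\begin{equation}\label{eq:V}
 |V|+\|\Gamma\|_\Fr\lesssim(\varrho|J_0|)^{1/2}.
\end{equation}
Now condition on $\tx$ only, with $\|\tx\|_\infty\le L$. The components remain independent, and Lemma~\ref{lem:means}(i) controls their conditional moments.

We have $S_1=\sum_\alpha V_\alpha E_\alpha^g$, so (F2) gives $S_1-\E(S_1\mid\tx)\lesssim\kappa|V|$. The variables
\[
 d_\alpha=\E(E_\alpha^g\mid\tx_\alpha)-\gamma_\alpha(\tx_\alpha^2-\sigma^2)
\]
are independent and centered. They satisfy $\|d_\alpha\|_L\lesssim\kappa^2$, by Lemma~\ref{lem:means}(ii) and the bound $\Pp(|\tx_\alpha|>L)\le2e^{-L^2/2}$. Hence $\|Ad\|_\infty\lesssim\kappa^2$, and
\[
 S_1=\sum_j\bar f_1(Y_j)\pi_{1j}+\tO\{\cE(J)\},\qquad\pi_{1j}=\sum_\alpha a_{j\alpha}\gamma_\alpha(\tx_\alpha^2-\sigma^2).
\]

By \eqref{eq:eps}, $S_2=\sum_\alpha\Gamma_{\alpha\alpha}W_\alpha+S_3/(n-1)$, where $S_3=\sum_{\alpha\ne\beta}\Gamma_{\alpha\beta}\langle u_\alpha,u_\beta\rangle$. By (F2), \eqref{eq:V} and Lemma~\ref{lem:means},
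\[
 \sum_\alpha\Gamma_{\alpha\alpha}W_\alpha=\sum_j\bar f_2(Y_j)\pi_{2j}+\tO\{\cE(J)\},\qquad\pi_{2j}=\sum_\alpha a_{j\alpha}^2\gamma_\alpha'\tx_\alpha .
\]
To bound $S_3$, write $u_\alpha=\bar u_\alpha+\widetilde u_\alpha$ with $\bar u_\alpha=\E(u_\alpha\mid\tx_\alpha)$. For a fixed unit vector $w$, the conditional $L^q$ norm of $\langle u_\alpha,w\rangle$, $q=L^2$, is $\tO(1)$. Thus $|\bar u_\alpha|\lesssim1$, and $|\widetilde u_\alpha|$ has conditional norm $\tO(\sqrt n)$. The $\bar u_\alpha$ are independent and centered, so, as for $Ad$, the vectors $w_j=\sum_\alpha a_{j\alpha}\bar u_\alpha$ satisfy $|w_j|\lesssim1$. Now
\begin{align*}
 S_3={}&2\sum_\alpha\Big\langle\widetilde u_\alpha,\sum_{\beta<\alpha}\Gamma_{\alpha\beta}\widetilde u_\beta\Big\rangle\\
 &+\sum_j\bar f_2(Y_j)\Big\{|w_j|^2-\sum_\alpha a_{j\alpha}^2|\bar u_\alpha|^2+2\sum_\alpha a_{j\alpha}\langle\widetilde u_\alpha,w_j-a_{j\alpha}\bar u_\alpha\rangle\Big\}.
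\end{align*}
Two conditional applications of (F2) bound the first line by $\tO(\sqrt n\|\Gamma\|_\Fr)$. One application bounds each expression in braces by $\tO(1)$. Hence $S_3/(n-1)\lesssim\cE(J)$.

\emph{Step 4: the skewness term.} It remains to bound
\[
 \Theta(\tx)=\sum_j\{\bar f_1(Y_j)\pi_{1j}+\bar f_2(Y_j)\pi_{2j}\}.
\]
This is an odd function of $\tx$, and
\[
 \partial_\alpha\Theta=\sum_ja_{j\alpha}\{\bar f_1'(Y_j)\pi_{1j}+\bar f_2'(Y_j)\pi_{2j}\}+2\gamma_\alpha\tx_\alpha V_\alpha+\gamma'_\alpha\Gamma_{\alpha\alpha}.
\]
Put $\Xi=\kappa(1+\|\tx\|_\infty)+\max_j(|\pi_{1j}|+|\pi_{2j}|)$. Then $\|\Xi\|_L\lesssim\kappa$ and, at every point,
\[
 |\nabla\Theta|\lesssim\Xi\,h^{-1}(1+\varrho|J_0|)^{1/2}.
\]
For $N_1,N_2\ge1$, the set $\cK=\{\tx:Y\in\cK_\op(b-3sL,N_1,N_2)\}$ is symmetric and convex. Thus $\Theta$ has mean zero on $\cK$. By \eqref{eq:loc1}, $\varrho|J_0|\le100N_1N_2/h^2$ there. So (F4) gives
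\[
 \|\Theta\ind_\cK\|_L\lesssim\kappa h^{-2}(N_1N_2)^{1/2}.
\]
Take a union bound over powers of two $N_1,N_2\in[1,4Lp]$. By \eqref{eq:loc2} and \eqref{eq:nest}, $\tx$ belongs to one of these sets with $N_1N_2\lesssim1+|J|\|R_J\|_\op$. Hence $\Theta\lesssim h^{-2}\{\cE(J)+\kappa\}$.
\end{proof}

\subsection{Three Gaussian lemmas}\label{app:gauss}

\begin{lemma}\label{lem:convex}
Let $G$ be standard Gaussian and let $T\ne0$ be positive semidefinite. If $f(x)-x^\top Tx$ is convex, then $\Pp\{|f(G)-t|\le\epsilon\|T\|_\Fr\}\le C\epsilon^{1/8}$ for all $t\in\R$ and $\epsilon>0$.
\end{lemma}

\begin{proof}
Assume $\|T\|_\Fr=1$ and $\epsilon<1$, and let $\tau_i$ be the eigenvalues of $T$. The distribution function $F$ of $f(G)$ is log-concave. It is continuous because $f$ is strictly convex in one direction. Put $\eta=\epsilon^{1/8}$ and $a=\eta^2/2$. Let $X\sim N(0,I-aT)$ and $D\sim N(0,aT)$ be independent.

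The vectors $X\pm D$ are standard Gaussian with cross-covariance $I-2aT\succeq0$. They can therefore be represented as conditionally independent and identically distributed, and
\[
 \Pp\{f(X+D)\le t,\ f(X-D)\le t\}\ge F(t)^2 .
\]
On this event, $f(X)\le t-D^\top TD$. By Pinsker's inequality, the total variation distance between the laws of $X$ and $G$ is at most $a/2$. For $y>0$, Chernoff's bound gives
\[
 \Pp(D^\top TD\le ay)\le e^{1/2}\prod_i(1+\tau_i^2/y)^{-1/2}\le\sqrt{ey}.
\]
Taking $y=\eta^4/50$, we find that $F(t)\ge\eta$ implies $F(t-\eta^6/100)\ge\eta^2/2$. By concavity, the slope of $\log F$, and hence that of $F$, is at most $100\eta^{-6}\log(2/\eta^2)$ to the right of the $\eta$-quantile. The probability in question is thus at most $\eta+200\epsilon\eta^{-6}\log(2/\eta^2)\le C\eta$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $\cK$ be a symmetric convex event for a standard Gaussian vector. Let $W_1,\ldots,W_d$, $d\le np$, be linear functionals of that vector with unit variances. For small $\eta\ge1/n$, there is an event $\cN$ with $\Pp(\cK\cap\cN)\lesssim\eta$ such that, for all $j,l$ and all $b\ge0$,
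\[
 \Pp(\cK\setminus\cN,\ |W_j|\wedge|W_l|>b)\le6\,\Pp\{\cK,\ |W_j|\wedge|W_l|>(1+\eta)b\}.
\]
\end{lemma}

\begin{proof}
For a pair $(j,l)$, let $w$ be the projection of the Gaussian vector onto the line or plane spanned by the two functionals. Put
\[
 g(w)=\Pp(\cK\mid w),\qquad\mathcal D=\{w:|w|\le L,\ g(w)\ge e^{-L}\}.
\]
The set $\mathcal D$ is convex by (F5), and $\Pp(\cK,\ w\notin\mathcal D)$ is negligible. Let $\cN$ be the event that $(1+L\eta)w\notin\mathcal D$ for some pair.

If $(1+L\eta)w\in\mathcal D$, log-concavity gives $g\{(1+\eta)w\}\ge g(w)^{1-1/L}e^{-1}\ge g(w)/e$. The Gaussian density at $(1+\eta)w$ is at least half of that at $w$. The change of variables $w\mapsto(1+\eta)w$ now proves the displayed inequality.

It remains to bound $\Pp(\cK\cap\cN)$. Up to a negligible event, we may suppose that $w\in\mathcal D$ for all pairs. Let $S$ be the support function of $\mathcal D$; it is $L$-Lipschitz. If $(1+L\eta)w\notin\mathcal D$, some unit vector $e$ satisfies $(1+L\eta)\langle w,e\rangle\ge S(e)$. Replace $e$ by the nearest point $e'$ of a fixed $\eta$-net of unit vectors. Then $\langle w,e'\rangle-S(e')\ge-3L^2\eta$. So the maximum of $\langle w,e'\rangle-S(e')$ over all pairs and net points lies in $[-3L^2\eta,0]$. It has at most $Cd^2/\eta$ terms, and (F6) applies.
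\end{proof}

\begin{lemma}\label{lem:profile}
Let $Z\sim N(0,R)$, let $k\ge1$, and let $\Delta\ge1/n$ be small. For $b\in\Delta\mathbb Z\cap[-1,2L]$, put $\cK_b=\cK_\Fr(b,k\Delta^{-6},k\Delta^{14})$. There is a deterministic set $\cR\subseteq\{z:\|z\|_\infty\le L\}$, containing $Z$ w.o.p., such that for all these $b$ and all $z,z'\in\cR\cap\cK_b$:
\begin{enumerate}[label=(\roman*)]
\item $|H_{b+\Delta}(z)-H_{b+\Delta}(z')|\le k\Delta$ if $b\ge0$;
\item $N_z(s+v)\le e^{-(v-3\Delta)/2}N_z(s)+k\Delta$ if $s\ge\max(0,b+\Delta)$ and $v\ge3\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z=Ax$, and put $n_{b'}(z)=\sum_j\min\{1,(|z_j|-b')_+/\Delta\}$. Let $b'\le3L$ be a multiple of $\Delta$ with $b'\ge\max(0,b+\Delta)$. By \eqref{eq:loc1}, on $\cK_b$ the gradients in $x$ of $n_{b'}$ and $H_{b'}$ have norms at most $k\Delta^2$ and $2\|Z\|_\infty k\Delta^3$. By (F4), w.o.p.\ the following holds for all such $b,b'$: if $Z\in\cK_b$, then $\cK_b$ has positive probability and both functions are within $k\Delta/2$ of their conditional means given $\cK_b$. This property and the bound $\|z\|_\infty\le L$ define $\cR$, and (i) follows.

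By (F5), the conditional density of $|Z_j|$ given $\cK_b$ is the half-normal density times a nonincreasing function. Its hazard rate is therefore at least the half-normal one, which exceeds $1/2$. Thus
\[
 \E(n_{b_2}\mid\cK_b)\le e^{-(b_2-b_1)/2}\,\E(n_{b_1}\mid\cK_b),\qquad0\le b_1\le b_2 .
\]
Assertion (ii) is trivial if $s+v\ge L$. Otherwise, choose multiples of $\Delta$ with $b_1\in[s,s+\Delta)$ and $b_2\in(s+v-2\Delta,s+v-\Delta]$. Then use $N_z(s+v)\le n_{b_2}(z)$ and $n_{b_1}(z)\le N_z(s)$.
\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
The bound $\tO(k\kappa)$ follows from \eqref{eq:lin}. It implies the second bound when $h<20\kappa'$, because $|J_{r,k}(h)|\ge k$.

For $h\ge20\kappa'$, apply Lemma~\ref{lem:sums} to all $r\in\cI$ and to a grid of values $b\in[0,2L]$ with mesh at most $(np)^{-2}$. Since $H_b$ is $4Lp$-Lipschitz in $b$, rounding upward extends the bound to all $b\in[0,2L]$. By \eqref{eq:var}, $Q_k(z)=\min_{b\ge0}\{kb^2+H_b(z)\}$, with the minimum at $b=|z|_{[k]}$. Hence
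\[
 |Q_k(\hT)-Q_k(Z)|\le\max_{b\in\{|\hT|_{[k]},\,|Z|_{[k]}\}}|H_b(\hT)-H_b(Z)|.
\]
For both values of $b$, \eqref{eq:lin} gives $J_Z(b-h/2)\subseteq J_{r,k}(h)$. Finally, $\cE$ is monotone and $\cE\{J_{r,k}(h)\}\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Put $\eta=h^{1/448}$ and $\Delta=\eta^8$, so that $h=\Delta^{56}$. We may assume that $\eta$ is small, since otherwise the bound is trivial.

\emph{Step 1: cells.} With $u_r=\log\{r/(n-r)\}$, we have $\sum_ic_i(r)c_i(r')=e^{-|u_r-u_{r'}|/2}$. Partition $\cI$ into $\tO(\Delta^{-2})$ intervals on which $u_r$ varies by at most $(\Delta/8L)^2$. Then w.o.p.
\begin{equation}\label{eq:osc}
 \|Z(r)\|_\infty\le L,\qquad\|Z(r)-Z(r')\|_\infty\le\Delta/8
\end{equation}
whenever $r,r'$ lie in the same interval. Partition $\{1,\ldots,K\}$ into $\tO(\Delta^{-1})$ ranges, in each of which the largest order is at most $1+\Delta$ times the smallest. A \emph{cell} $\nu$ is a product of an interval and a range, so there are $\tO(\Delta^{-3})$ cells. Let $r_\nu$ and $k_\nu$ be the smallest split and order in $\nu$, and put
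\[
 Z^\nu=Z(r_\nu),\qquad\Phi_\nu=\max_{(r,k)\in\nu}[Q_k\{Z(r)\}-t_{r,k}].
\]
We discard cells on which all $t_{r,k}$ are infinite. Each remaining $\Phi_\nu$ is a convex function of $\zeta$.

Suppose that the event in the theorem occurs. Among the pairs with $|Q_k\{Z(r)\}-t_{r,k}|\le h\Lambda_{r,k}$, choose one with the largest $\Lambda_{r,k}$. Let $M$ be the power of two with $M\le\Lambda_{r,k}<2M$. Then the following event $\mathcal B_M$ occurs: $\Phi_\nu\le2hM$ for all $\nu$, and some cell has $\Phi_\nu\ge-2hM$ and contains a pair with $\Lambda_{r,k}\ge M$. That cell has $k_\nu\ge M/2$.

There are $\tO(1)$ values of $M$, so it suffices to prove $\Pp(\mathcal B_M)\lesssim\eta$. From now on, consider only cells with $k_\nu\ge M/2$. Put
\[
 M_1=\Delta^{52}M,\qquad M_2=\Delta^{18}M .
\]
Call $\nu$ \emph{flat} if $\Pp(\Phi_\nu\le-M_1)<e^{-L}$. If $\nu$ is not flat, the concave function $y\mapsto\log\Pp(\Phi_\nu\le y)$ has slope at most $2L/M_1$ on $[-M_1/2,\infty)$. Hence $\Pp(|\Phi_\nu|\le2hM)\lesssim hM/M_1=\Delta^4$. Outside an event of probability $\tO(\Delta)$, therefore, $\mathcal B_M$ implies that
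\begin{equation}\label{eq:flat}
\begin{gathered}
 |\Phi_\nu|\le M_1\text{ for every flat cell, and}\\
 \text{some flat cell contains a pair with }\Lambda_{r,k}\ge M .
\end{gathered}
\end{equation}
We show that the two assertions are incompatible outside an event of probability $\tO(\eta)$.

\emph{Step 2: coordinates well above the threshold.} Fix a flat cell $\nu$. Write $\beta(z)=|z|_{[k_\nu]}$ and $J^+(z)=J_z\{\beta(z)+\Delta\}$. We claim that
\begin{equation}\label{eq:deep}
 \Pp\big(|\Phi_\nu|\le M_1,\ \|R_{J^+(Z^\nu)}\|_\Fr>M_2\big)\lesssim\Delta^4 .
\end{equation}
Let $s=\Delta/(8L)$, and split off an independent summand $sG$, $G\sim N(0,I_m)$, from $\sum_ic_i(r_\nu)\zeta_i$. For the splits in the cell,
\[
 Z(r)=Y(r)+s\varrho_rAG,\qquad\varrho_r=e^{-|u_r-u_{r_\nu}|/2}\in[1/2,1],
\]
where the process $Y$ is independent of $G$. Condition on $Y$, and put $y=Y(r_\nu)$ and $J_0=J_y\{\beta(y)+\Delta/2\}$. We have $\|Z(r)-y\|_\infty\le\Delta/4$ w.o.p. On this event $J^+(Z^\nu)\subseteq J_0$, and every $j\in J_0$ satisfies $|Z_j(r)|>\beta\{Z(r)\}$. So $\Phi_\nu$ coincides with
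\[
 f(G)=\max_{(r,k)\in\nu}\Big[\sum_{j\in J_0}Z_j(r)^2+Q_{k-|J_0|}\{Z_{J_0^c}(r)\}-t_{r,k}\Big].
\]
The function $f(G)-G^\top TG$ is convex for $T=(s^2/4)\sum_{j\in J_0}a_ja_j^\top$. When $\|R_{J_0}\|_\Fr>M_2$, Lemma~\ref{lem:convex} bounds the conditional probability of $|f(G)|\le M_1$ by $C\{M_1/(s^2M_2)\}^{1/8}\lesssim\Delta^4$. This proves \eqref{eq:deep}.

\emph{Step 3: the threshold is almost deterministic.} Let $t_\nu=\min_{(r,k)\in\nu}t_{r,k}$. On \eqref{eq:osc},
\[
 \Phi_\nu=Q_{k_\nu}(Z^\nu)-t_\nu+\tO(k_\nu\Delta).
\]
Let $\cR$ and $\cK_b$ be as in Lemma~\ref{lem:profile} with $k=k_\nu$. By \eqref{eq:deep}, outside an event of probability $\tO(\Delta)$, the first part of \eqref{eq:flat} places $Z^\nu$, for every flat $\nu$, in the deterministic set
\[
 \mathcal G_\nu=\big\{z\in\cR:\ \|R_{J^+(z)}\|_\Fr\le M_2,\ |Q_{k_\nu}(z)-t_\nu|\le C\ell^Ck_\nu\Delta\big\}.
\]
We may assume that these sets are nonempty. We claim that $\beta$ varies by at most $\eta^2$ on $\mathcal G_\nu$.

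By \eqref{eq:loc2}, each $z\in\mathcal G_\nu$ belongs to $\cK_b$ for every grid point $b\ge\beta(z)+\Delta$. Suppose that $z,z'\in\mathcal G_\nu$ and $\beta(z')>\beta(z)+\eta^2$. Take the grid point $b\in[\beta(z')+\Delta,\beta(z')+2\Delta)$ and apply \eqref{eq:var} at level $b+\Delta$. By Lemma~\ref{lem:profile}(i), the left sides for $z$ and $z'$ differ by $\tO(k_\nu\Delta)$. The right side for $z'$ is also $\tO(k_\nu\Delta)$. On the other hand, Lemma~\ref{lem:profile}(ii), started from $\beta(z)+3\Delta$, gives
\[
 N_z(y)\le k_\nu(1-\eta^2/8)\qquad\text{for }\beta(z)+\eta^2/2\le y\le\beta(z)+\eta^2 .
\]
So the right side for $z$ is at least $k_\nu\eta^6/16$. As $\Delta=\eta^8$, this is a contradiction. Thus there is a number $b_\nu\ge0$ such that
\begin{equation}\label{eq:pin}
 b_\nu-\eta^2\le\beta(z)\le b_\nu\qquad(z\in\mathcal G_\nu).
\end{equation}

\emph{Step 4: coordinates just below the threshold.} If $Z^\nu\in\mathcal G_\nu$ for every flat $\nu$, then by \eqref{eq:loc2} and \eqref{eq:pin} the symmetric convex event
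\[
 \cK=\bigcap_{\nu\text{ flat}}\{Z^\nu\in\cK_\Fr(b_\nu+\Delta,\ 2Lk_\nu,\ 2LM_2)\}
\]
occurs. If $\Pp(\cK)<20\eta$, the proof is complete. Otherwise, apply Lemma~\ref{lem:wall} to $\cK$ and all the variables $Z_j(r)$. For flat $\nu$ and all $j,l$, we obtain
\begin{equation}\label{eq:pairs}
 \Pp(\cK\setminus\cN,\ |Z_j^\nu|\wedge|Z_l^\nu|>b_\nu-3\eta^2)\le6\,\Pp(\cK,\ |Z_j^\nu|\wedge|Z_l^\nu|>b_\nu+\eta^2).
\end{equation}
Indeed, if $b_\nu\ge5\eta$, then $(1+\eta)(b_\nu-3\eta^2)\ge b_\nu+\eta^2$. If $b_\nu<5\eta$, the probability on the right is at least $\Pp(\cK)-10\eta\ge\Pp(\cK)/2$.

Put $J_\nu=J_{Z^\nu}(b_\nu-3\eta^2)$. Sum \eqref{eq:pairs} over $j=l$, and then over all $j,l$ with weights $R_{jl}^2$. By \eqref{eq:loc1},
\[
 \E(|J_\nu|\,\ind_{\cK\setminus\cN})\lesssim k_\nu\eta^{-2},\qquad
 \E(\|R_{J_\nu}\|_\Fr^2\,\ind_{\cK\setminus\cN})\lesssim M_2^2\eta^{-4}.
\]
Apply Markov's inequality and take a union bound over the cells. On $\cK$, outside an event of probability $\tO(\eta)$, every flat cell satisfies
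\begin{equation}\label{eq:window}
 |J_\nu|\le k_\nu\Delta^{-5},\qquad\|R_{J_\nu}\|_\Fr\le M_2\Delta^{-3}.
\end{equation}

\emph{Step 5: conclusion.} Let $\nu$ be flat, and suppose that $z=Z^\nu\in\mathcal G_\nu$ and that \eqref{eq:window} holds. We first show that $|z|_{[k]}\ge\beta(z)-\eta^2$ for every order $k$ in the cell. This is trivial if $\beta(z)\le\eta^2$. Otherwise, \eqref{eq:loc2} and \eqref{eq:window} give $z\in\cK_b$ for the smallest grid point $b\ge b_\nu-3\eta^2$. By \eqref{eq:pin}, Lemma~\ref{lem:profile}(ii) applies from the level $\beta(z)-\eta^2$, and
\[
 k_\nu\le N_z\{\beta(z)-\eta^2/2\}\le e^{-\eta^2/5}N_z\{\beta(z)-\eta^2\}+k_\nu\Delta .
\]
Hence $N_z\{\beta(z)-\eta^2\}\ge(1+\Delta)k_\nu\ge k$, as required.

Together with \eqref{eq:osc} and \eqref{eq:pin}, this gives $J_{r,k}(h)\subseteq J_\nu$ for all $(r,k)\in\nu$. Since $|J_\nu|\le\|R_{J_\nu}\|_\Fr^2$, \eqref{eq:window} yields
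\[
 \Lambda_{r,k}\le\|R_{J_\nu}\|_\Fr\big\{1+(|J_\nu|/k_\nu)^{1/2}\big\}\le2M_2\Delta^{-11/2}<M .
\]
This contradicts the second part of \eqref{eq:flat}. Therefore $\Pp(\mathcal B_M)\lesssim\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=(K/\lambda^2)^{1/16}\ge1/n$. We may assume that $h$ is small, and then so is $\kappa\le h^8$. For $k\le K$ we have $\kappa k^{1/4}\le h^4$, so every $J$ satisfies
\[
 \cE(J)\le h^4\big(\|R_J\|_\Fr\,|J|/\sqrt k\big)^{1/2}+h^8|J|/\sqrt k\le2h^4\big(\|R_J\|_\Fr+|J|/\sqrt k\big).
\]
By Theorem~\ref{thm:coupling}, with probability at least $1-C_B/n$,
\[
 \big|Q_k\{\hT(r)\}-Q_k\{Z(r)\}\big|\le C_B\ell^Ch^2\Lambda_{r,k}(h)\le h\Lambda_{r,k}(h)\qquad(r\in\cI,\ k\le K).
\]
In that case the two events in the definition of $\rho_K$ can differ only on the event in Theorem~\ref{thm:anti}. Hence $\rho_K\lesssim h^{1/448}=(K/\lambda^2)^{1/7168}$.
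\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Use only the split $r=\lambda$ and the order $K$. The coordinates are independent and identically distributed, so consider one of them. Write its innovations as $\xi_i=\sqrt{v_i}\,g_i$, with $v_i$ uniform on $\{1/2,3/2\}$ and $g_i$ standard normal. Given $v=(v_i)$, the CUSUM $T=\sum_ic_i\xi_i$ is $N(0,V)$, where $V=\sum_ic_i^2v_i$. The variable $V$ lies in $[1/2,3/2]$ and has mean one and variance $\sum_ic_i^4/4\ge1/(16\lambda)$.

Let $u\in[1/4,1]$; this interval contains the median of $\chi_1^2$ in its interior. The second derivative of $y\mapsto\E(y\chi_1^2-u)_+$ is $u^2y^{-3}f_{\chi_1^2}(u/y)$, which is bounded below on $[1/2,3/2]$. Hence
\[
 \E(T^2-u)_+\ge\E(\chi_1^2-u)_++c/\lambda .
\]
The scale error is $\varepsilon=\xi^\top D\xi-1$ for a matrix with $\operatorname{tr}D=1$ and $\|D\|_\op\le2/(n-1)$. We have $\hT^2\ge W:=T^2(1-\varepsilon)$ and
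\[
 (W-u)_+\ge(T^2-u)_+-\varepsilon T^2\ind(T^2>u).
\]
Gaussian regression gives $\E(\varepsilon\mid v,T)=\sum_iD_{ii}(v_i-1)+O\{(1+T^2)/n\}$. Also $\E\{(v_i-1)T^2\ind(T^2>u)\}=O(c_i^2)$, because $\E\{T^2\ind(T^2>u)\mid v\}$ is a Lipschitz function of $V$. Since $\lambda=o(n)$, eventually
\begin{equation}\label{eq:bias}
 \E(W-u)_+\ge\E(\chi_1^2-u)_++c/(2\lambda),\qquad u\in[1/4,1].
\end{equation}
For known scales, take $W=T^2$.

For a distribution function $F$, put $\mathcal M(F)=\min_u\{u/2+\int(w-u)_+\,dF(w)\}$. The minimum is attained at a median. Since $W$ converges in law to $\chi_1^2$, \eqref{eq:bias} gives $\mathcal M(F_W)\ge\mathcal M(F_{\chi_1^2})+c/(2\lambda)$. The sum of the largest half of $p$ numbers is $p\mathcal M(\widehat F)$, where $\widehat F$ is their empirical distribution function. For samples from laws with bounded fourth moments, $|\mathcal M(\widehat F)-\mathcal M(F)|\le\int|\widehat F-F|=O_\Pp(p^{-1/2})$. Therefore
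\[
 \frac{Q_K(\hT)}p\ge\mathcal M(F_{\chi_1^2})+\frac c{2\lambda}-O_\Pp(p^{-1/2}),\qquad
 \frac{Q_K(Z)}p=\mathcal M(F_{\chi_1^2})+O_\Pp(p^{-1/2}).
\]
As $\sqrt p/\lambda\to\infty$, the two laws separate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Each $Q_k\{Z(r)\}$ is an almost surely positive homogeneous function of a Gaussian vector, so it has no atoms. Hence $F_k$ is continuous. The event $\{P_k\ge\alpha_k\}$ therefore has the form $\{Q_k\{\hT(r)\}\le t_{r,k}\text{ for all }r\}$, and its Gaussian counterpart has probability $1-\alpha_k$. This proves the first assertion. The Gaussian counterparts are closed symmetric convex sets. By the Gaussian correlation inequality \citep{royen}, the probability of their intersection is at least the product of their probabilities. The second assertion now follows from the definition of $\rho_K$.
\end{proof}

\end{document}
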